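# On the Size-Independent Sample Complexity of Lipschitz Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual networks are commonly trained with weight decay, and several variants also control the Lipschitz constant of each layer. We determine how many samples are needed under these two constraints when depth, width and state dimension are unrestricted. Consider ReLU networks whose weight decay penalty is at most $B$ and whose layerwise Lipschitz constants, each taken to be at least one, have product at most $\Lambda$. We first prove a generalization bound of order $\Lambda B^{3/2}/\sqrt n$, up to logarithms of $n$. Earlier bounds grow with the size of the network, or can be exponential in $B$ even when $\Lambda=1$. We then prove a lower bound that matches this rate up to a factor $B^{o(1)}$. The sample complexity is therefore cubic in the penalty, whereas it is at most quadratic for a single block. The upper bound uses a random simulation of the network whose errors add in squares. The lower bound uses a 1-Lipschitz network that reads its labels from a locally decodable code.

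## 1 Introduction

Residual connections (He et al., 2016) are part of most modern deep architectures. A residual network keeps a hidden state and adds to it, at each layer, the output of a small block of neurons. Such models often have far more parameters than training examples, so a useful generalization bound should depend on the magnitude of the weights and not on their number.

**Size-independent bounds.** For one hidden layer, weight decay gives a bound that is independent of the width and polynomial in the penalty (Neyshabur et al., 2015). For deep networks, the usual size-independent arguments remove the layers one at a time and pay a multiplicative factor for each. In a residual network these factors can compound to an exponential of the penalty.

**Lipschitz residual networks.** Some exponential is unavoidable, since a network with penalty $B$ can amplify its input by $e^{cB}$. Many architectures are designed to prevent this amplification (Haber & Ruthotto, 2017; Meunier et al., 2022; Araujo et al., 2023). Spectrally normalized bounds (Bartlett et al., 2017) benefit from such a design. However, they grow with the depth, and they use norms that weight decay controls only up to a power of the width.

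**Our setup.** We consider all ReLU residual networks, of every size, with weight decay penalty at most $B$ and Lipschitz product at most $\Lambda$. The weights of different layers need not be related. We ask three questions.

1. Does this class admit a bound that is *polynomial* in $B$ and $\Lambda$ and free of every dimension?
2. Can such a bound have the *parametric rate* $n^{-1/2}$, given that removing a size parameter has often led to $n^{-1/4}$?
3. What is the *exact exponent* of $B$, and is it the same as for one block?

**Contribution.** We answer the first two questions positively, up to logarithms of $n$, with a bound of order $\Lambda B^{3/2}/\sqrt n$. We then show that no learning algorithm improves on it by more than a factor $B^{o(1)}$, for every $\Lambda$ between $1$ and $e^{B/5}$. Since a single block has complexity $O(B/\sqrt n)$, depth raises the exponent, and it raises it to exactly $3/2$.

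**Overview.** Earlier work is reviewed in Section 2 and the model is defined in Section 3. The upper bound is stated in Section 4 and the lower bound in Section 5. Complete proofs are in the appendix.

## 2 Related works

**Norm-based bounds.** Golowich et al. (2018) obtain size-independent bounds from the product of the Frobenius norms of the layers. Bartlett et al. (2017) use the product of spectral norms, multiplied by a polynomial in $(2,1)$-norms. Hsu et al. (2021) replace the latter by stable ranks, at the rate $n^{-1/4}$ and with a dependence on depth. Spectral norms alone do not give width-independent bounds (Vardi et al., 2022). A bounded Frobenius distance to a nonzero reference matrix does not either, if an arbitrary Lipschitz function is applied afterwards (Magen & Shamir, 2023). A skip connection acts as a reference matrix, and our proof accordingly uses the form of the later layers as well as their Lipschitz constants.

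**Residual networks and neural ODEs.** E et al. (2020; 2022) prove depth-independent bounds at rate $n^{-1/2}$ in terms of weighted $\ell_1$ path norms. These norms take absolute values of the weights and can be exponential in $B$ when every layer is 1-Lipschitz. Marion (2023) notes that the bound of Bartlett et al. (2017) grows like $\sqrt L$ on residual networks of depth $L$, and removes this factor when the weights vary slowly across layers. That work observes that both bounds are exponential in the weight norm, and leaves the improvement of the width dependence open. Huang et al. (2026) give further depth-uniform bounds through a dynamical systems analysis. We know of no earlier bound for our class that is both size-independent and polynomial in $B$. Table 1 compares the closest results.

| Article | Model | Rate | Size dependence | Norm dependence |
|---|---|---|---|---|
| Bartlett et al. (2017) | Reference matrices | $n^{-1/2}$ | $\sqrt L$ on residual networks | Spectral product, $(2,1)$-norms |
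| Golowich et al. (2018) | Feed-forward | $n^{-1/4}$ | None | Frobenius product |
| E et al. (2020) | Residual | $n^{-1/2}$ | None | Weighted $\ell_1$ path norm |
| Hsu et al. (2021) | Feed-forward | $n^{-1/4}$ | Polynomial in $L$ | Spectral product, stable ranks |
| Marion (2023) | Residual, slowly varying | $n^{-1/4}$ | Polynomial in width | Exponential |
| **This article** | Residual | $n^{-1/2}$ | None | $\Lambda B^{3/2}$, optimal exponents |

*Table 1: Generalization bounds, with logarithmic factors omitted.*

**Compression and coding.** Turning a perturbation estimate for the hidden state into a covering number is the approach of Bartlett et al. (2017). Marion (2023) and Bleistein & Guilloux (2024) use it for residual and controlled dynamics. Our perturbation is random and combines several known devices:

- Sampling neurons is Maurey's method (Pisier, 1981).
- Daniely & Granot (2019) use unbiased descriptions of networks with smooth activations.
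- We reduce the bias with the randomized telescoping sums of Rhee & Glynn (2015).
- Conditionally centered errors add in squares, as in stochastic approximation and in random product formulas (Chen et al., 2021).

The lower bound uses the classical decoding of Reed–Muller codes along lines (Beaver & Feigenbaum, 1990; Yekhanin, 2012).

## 3 Learning with Lipschitz Residual Networks

### 3.1 Residual networks

We write $|\cdot|$ for the Euclidean norm and $\sigma$ for the ReLU, applied entrywise. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 3.1.** A residual network of depth $L$ and state dimension $D$ maps $x\in\mathbb R^d$ to $f(x)=\langle v,h_L\rangle$, where
$$h_0=Ax,\qquad h_t=G_t(h_{t-1}),\qquad G_t(h)=h+U_t\,\sigma(W_th).$$
Here $A\in\mathbb R^{D\times d}$, $U_t\in\mathbb R^{D\times m_t}$, $W_t\in\mathbb R^{m_t\times D}$ and $v\in\mathbb R^D$.

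Biases can be included through a constant input coordinate.

**Restrictions on the parameter space.** Let $s_t=\max\{1,\operatorname{Lip}(G_t)\}$. For $B,\Lambda\ge1$, the class $\mathcal F(B,\Lambda)$ consists of all networks, with arbitrary $L$, $D$ and $m_1,\dots,m_L$, such that
$$\|A\|_{\rm op}\le1,\qquad |v|\le1,\qquad \frac12\sum_{t=1}^L\big(\|U_t\|_F^2+\|W_t\|_F^2\big)\le B,\qquad \prod_{t=1}^Ls_t\le\Lambda .$$

A neuron $j$ consists of a column $u_j$ of some $U_t$ and the corresponding row $w_j$ of $W_t$. We call $|u_j||w_j|$ its *mass*. Since $\sigma$ is positively homogeneous, we can balance $|u_j|$ and $|w_j|$ without changing the layer. The weight decay constraint therefore defines the same class as requiring the total mass to be at most $B$.

**Lemma 3.2.** *Let $\Lambda_t=s_1\cdots s_t$ and $\Lambda_0=1$. Then $\Lambda_t\le\min\{\Lambda,e^B\}$ and $|h_t|\le\Lambda_t|x|$.*

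Indeed, $G_t(0)=0$ and $s_t\le1+B_t$, where $B_t$ is the mass of layer $t$.

**Remark 3.3.** One can always take $\Lambda=\exp(\sum_t\|U_t\|_{\rm op}\|W_t\|_{\rm op})$, which involves only spectral norms. One can take $\Lambda=1$ for the layers $h\mapsto h-aW^\top\sigma(Wh)$ with $0\le a\|W\|_{\rm op}^2\le2$, studied by Meunier et al. (2022).

### 3.2 The learning problem

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$ and set
$$\mathcal R(f)=\mathbb E\,\ell(y,f(x)),\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^n\ell(y_i,f(x_i)).$$

**Assumption 1.** The input satisfies $|x|\le1$ almost surely.

**Assumption 2.** For every $y$, the function $\ell(y,\cdot)$ is $L_\ell$-Lipschitz from $[-\Lambda,\Lambda]$ to $[0,M_\ell]$.

With independent uniform signs $\xi_i$, the worst-case Rademacher complexity is
$$\operatorname{Rad}_n(B,\Lambda)=\sup_{|x_1|,\dots,|x_n|\le1}\ \mathbb E\sup_{f\in\mathcal F(B,\Lambda)}\frac1n\sum_{i=1}^n\xi_if(x_i).$$
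For $a\in\mathbb R^n$ we write $\|a\|=|a|/\sqrt n$. The covering number of $S\subset\mathbb R^n$ at radius $\eta$ in this norm is $\mathcal N(S,\eta)$.

## 4 A Generalization Bound for Residual Networks

**Theorem 4.1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every $f\in\mathcal F(B,\Lambda)$ satisfies*
$$\mathcal R(f)-\mathcal R_n(f)\le C L_\ell\,\frac{\Lambda B^{3/2}\log^{5/2}(2n)}{\sqrt n}+M_\ell\sqrt{\frac{\log(1/\delta)}{2n}}.$$

The depth, the widths and the dimensions $d$ and $D$ do not appear, even inside logarithms. The theorem follows from a bound on covering numbers.

**Proposition 4.2.** *Let $x_1,\dots,x_n$ lie in the unit ball, and let $S=\{(f(x_i))_{i\le n}:f\in\mathcal F(B,\Lambda)\}$. For $0<\eta\le1$,*
$$\log\mathcal N(S,\eta\Lambda)\le C\,\frac{B^3}{\eta^2}\log^3\frac{2B}{\eta}.$$
*Consequently, $\operatorname{Rad}_n(B,\Lambda)\le C\Lambda B^{3/2}\log^{5/2}(2n)/\sqrt n$.*

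**Outline of the proof.** We ignore logarithms here. We simulate the network on the sample with about $B^2/\eta^2$ randomly drawn neurons. Given the current simulated state, each random layer has almost the same mean as the true layer. The sampling errors thus add in squares, and only the Lipschitz constants of the true layers amplify them.

The weights of a sampled neuron may have arbitrarily high dimension, so we encode its activation on the sample. This requires its inner products with the output vectors of earlier neurons. We record coordinates along the $\lceil B\rceil$ leading principal directions of these vectors and treat the remainder as a linear predictor of small norm. The average cost is about $B$ bits per neuron, which gives $B^3/\eta^2$ in total.

**Remark 4.3.** The bound extends to the neural ODE $\dot h=U_t\sigma(W_th)$ on $[0,1]$ with continuous weights. Suppose that $\frac12\int_0^1(\|U_t\|_F^2+\|W_t\|_F^2)\,dt\le B$ and that the vector fields have one-sided Lipschitz constant at most $\omega\ge0$. An Euler step of length $1/L$ has squared Lipschitz constant at most $1+2\omega/L+O(L^{-2})$. The Euler schemes therefore lie in $\mathcal F(2B,2e^\omega)$ for large $L$, and they converge pointwise.

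## 5 A Matching Lower Bound

### 5.1 Shattering cubically many points

Let $\tau=\exp\big(\sqrt{\log B\,\log\log B}\big)$, so that $\tau=B^{o(1)}$.

**Assumption 3.** We have $B\ge B_0$ for a sufficiently large absolute constant $B_0$. Moreover, $1\le\Lambda\le e^{B/5}$ and $d\ge1+3\log_2B$.

Some restriction on $\Lambda$ is necessary: by Lemma 3.2, the class stops growing at $\Lambda=e^B$.

**Theorem 5.1.** *Under Assumption 3, there are $N\ge B^3\tau^{-C}$ points in the unit ball and a number $\gamma\in[\Lambda\tau^{-C},\Lambda]$ with the following property. Every vector in $\{-\gamma,\gamma\}^N$ is the vector of values at these points of some $f\in\mathcal F(B,\Lambda)$.*

### 5.2 Bounding the minimax risk

For the absolute loss, define
$$\mathcal E_n(B,\Lambda)=\inf_{\hat f}\ \sup_P\ \Big[\mathbb E\,\mathcal R(\hat f)-\inf_{f\in\mathcal F(B,\Lambda)}\mathcal R(f)\Big].$$
The first infimum is over all learning algorithms, which need not return a network. The supremum is over distributions with $|x|\le1$ and $|y|\le\Lambda$.

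**Theorem 5.2.** *Under Assumption 3, both $\mathcal E_n(B,\Lambda)$ and $\operatorname{Rad}_n(B,\Lambda)$ lie, for every $n\ge1$, between*
$$\tau^{-C}\Lambda\min\Big\{1,\frac{B^{3/2}}{\sqrt n}\Big\}\qquad\text{and}\qquad C\Lambda\min\Big\{1,\frac{B^{3/2}\log^{5/2}(2n)}{\sqrt n}\Big\}.$$

For an accuracy $\varepsilon$ below $\Lambda\tau^{-C}$, the sample complexity is thus $\Lambda^2B^3/\varepsilon^2$, up to powers of $\tau$ and logarithms. In contrast, a network with $L=1$ is a linear function plus a shallow network of mass at most $B$. Such networks have Rademacher complexity $O(B/\sqrt n)$ (Neyshabur et al., 2015).

**Outline of the proof.** We ignore factors $B^{o(1)}$ here. One block of mass $B$ can store a table of $B^2$ unit vectors in $\mathbb R^B$, and hence $B^3$ bits. Each bit has amplitude $B^{-1/2}$, and a 1-Lipschitz layer cannot magnify it. We therefore store codewords in which each message bit can be recovered from many small sets of coordinates. The later layers carry out $B$ such recoveries in parallel, by reflections. They produce $B$ copies of the requested bit, which the readout adds up to a value of order one.

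## 6 Conclusion

Weight decay and layerwise Lipschitz control together bound the sample complexity of ReLU residual networks of any size, and the dependence on the penalty is cubic. The upper and lower bounds still differ by logarithms of $n$ and a factor $B^{o(1)}$. In particular, the lower bound does not cover a fixed accuracy when $\Lambda=1$ and $B\to\infty$. It also uses untied weights, so the tied layers of Remark 3.3 may have a smaller exponent.

---

Appendix A lists the standard tools we use. Appendix B proves the results of Section 4, and Appendix C those of Section 5. Notation introduced in Appendix B or C is local to it.

## A Mathematical background

**Sudakov's inequality** (Ledoux & Talagrand, 1991). If $S\subset\mathbb R^n$ is bounded and $g$ is a standard Gaussian vector, then
$$\log\mathcal N(S,\eta)\le\frac{C}{\eta^2}\Big(\mathbb E\sup_{a\in S}\frac{\langle g,a\rangle}{\sqrt n}\Big)^2.$$

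**Dudley's integral** (see Bartlett et al., 2017). If $0\in S\subset[-R,R]^n$ and $0<\alpha\le R$, then
$$\mathbb E\sup_{a\in S}\frac{\langle\xi,a\rangle}{n}\le C\alpha+\frac{C}{\sqrt n}\int_\alpha^R\sqrt{\log\mathcal N(S,\eta)}\,d\eta .$$

The next three results can be found in Mohri et al. (2018).

**Symmetrization and contraction.** Under Assumptions 1 and 2, the variable $\sup_f(\mathcal R(f)-\mathcal R_n(f))$ has expectation at most $2L_\ell\operatorname{Rad}_n$. It exceeds its expectation by more than $M_\ell\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$.

**McDiarmid's inequality.** Suppose a function of independent variables changes by at most $c_i$ when variable $i$ changes. It then exceeds its mean by $u$ with probability at most $\exp(-2u^2/\sum_ic_i^2)$.

**Sauer's lemma.** A subset of $\{\pm1\}^m$ with more than $\sum_{i<k}\binom mi$ elements realizes all sign patterns on some set of $k$ coordinates.

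## B Proof of the Generalization Bound

Let $X$ be the matrix with columns $x_1,\dots,x_n$. For a matrix $H$ with $n$ columns, set $\|H\|=\|H\|_F/\sqrt n$. Then $\|X\|\le1$, $\|H^\top w\|\le\|H\||w|$ and $\|ua^\top\|=|u|\|a\|$. We fix
$$\varepsilon=\eta/8,\qquad b=\lceil B\rceil,\qquad K=\lceil\log_2(2B/\varepsilon)\rceil,\qquad\lambda=54KB/\varepsilon^2 .$$
We also fix a $b^{-1/2}$-net $\mathcal Q$ of the unit ball of $\mathbb R^b$, contained in that ball, with $|\mathcal Q|\le(3\sqrt b)^b$.

By homogeneity, the layers of any network in the class can be written as
$$G_t(h)=h+\sum_{j\in J_t}\mu_j\,u_j\,\sigma(\langle w_j,h\rangle),\qquad|u_j|=|w_j|=1,\quad\mu_j>0.$$
The sets $J_t$ are disjoint, and the masses $B_t=\sum_{j\in J_t}\mu_j$ have sum at most $B$.

### B.1 Approximating inner products

**Lemma B.1.** *For each network there is a map $w\mapsto[w]$ from the unit ball of $\mathbb R^D$ to $\mathcal Q$ such that the errors $\theta_j(w)=\langle w,u_j\rangle-\langle[w],[u_j]\rangle$ satisfy*
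$$\sum_j\mu_j\,\theta_j(w)^2\le9\qquad\text{for all }|w|\le1.$$

*Proof.* The matrix $\Sigma=\sum_j\mu_ju_ju_j^\top$ has trace at most $B$. Let $P:\mathbb R^D\to\mathbb R^b$ give the coordinates along its $b$ leading orthonormal eigenvectors, padded with zeros if $D<b$. Put $Q=I-P^\top P$. All remaining eigenvalues are at most $B/b\le1$, so $\sum_j\mu_j\langle Qw,u_j\rangle^2\le1$.

Let $[w]$ be a point of $\mathcal Q$ nearest to $Pw$. Since $\langle w,u_j\rangle=\langle Pw,Pu_j\rangle+\langle Qw,u_j\rangle$, we have
$$|\theta_j(w)|\le|\langle Qw,u_j\rangle|+2b^{-1/2}.$$
Minkowski's inequality gives $(\sum_j\mu_j\theta_j(w)^2)^{1/2}\le1+2\sqrt{B/b}\le3$. ∎

### B.2 A decoder

The objects in this subsection depend on $X$, $B$ and $\eta$, but not on the network.

**Codebooks.** A *history* is a finite list $\mathfrak h=((q_e,c_e))_e$ of elements of $\mathcal Q\times\mathbb R^n$. Set $V(\mathfrak h)=\sum_e\|c_e\|^2$. For $q\in\mathcal Q$, a scale $\rho\in\{1,2,4,\dots,2^{2b}\}$ and an integer $r\ge1$, define
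$$\mathcal P(\mathfrak h,q,\rho,r)=\Big\{\sum_e\langle q,q_e\rangle c_e+X^\top\omega+\sum_e\vartheta_ec_e\ :\ |\omega|\le1,\ \ |\vartheta|^2V(\mathfrak h)\le r\rho^2\Big\}.$$
The first sum is a fixed vector. By the Cauchy–Schwarz inequality,
$$\mathbb E\sup_{a\in\mathcal P}\frac{\langle g,a\rangle}{\sqrt n}\le\|X\|+\rho\sqrt r\le2\rho\sqrt r .$$
For each integer $k\ge0$, Sudakov's inequality gives a $\rho2^{-k}$-net $\mathcal P_k(\mathfrak h,q,\rho,r)$ of this set with at most $\exp(C_0r4^k)$ points, where $C_0$ is absolute. We fix these nets once and for all, and put $\mathcal P_{-1}=\{0\}$.

**Words.** The decoder keeps a current list and a frozen history $\mathfrak h$, both initially empty. A *symbol* consists of the following data, processed in order.

1. A bit. If it equals one, $\mathfrak h$ is replaced by the whole current list.
2. Two points $q,q'\in\mathcal Q$, a scale $\rho$, and integers $r\ge1$ and $k\ge0$.
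3. Two points $p\in\mathcal P_k(\mathfrak h,q,\rho,r)$ and $p'\in\mathcal P_{k-1}(\mathfrak h,q,\rho,r)$.

The decoder then appends $\big(q',\,4^k(\sigma(p)-\sigma(p'))/\lambda\big)$ to the current list. A *word* is a nonempty finite sequence of symbols, and its *output* is the vector $p$ of its last symbol. The *price* of a symbol is $C_1(b\log(2b)+r4^k)$. The price of a word is the sum over its symbols.

**Lemma B.2.** *If the absolute constant $C_1$ is large enough, then for every $Z$ at most $e^Z$ words have price at most $Z$.*

*Proof.* After any prefix, the sum of $e^{-\text{price}}$ over all possible next symbols is at most
$$2|\mathcal Q|^2(2b+1)\,e^{-C_1b\log(2b)}\sum_{r\ge1,\ k\ge0}e^{(2C_0-C_1)r4^k}.$$
This is at most $1/2$ for large $C_1$. The sum of $e^{-\text{price}}$ over words of length $m$ is then at most $2^{-m}$, so the sum over all words is at most one. ∎

### B.3 A random simulation of the network

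Fix a network. Let $H_t$ be the matrix of its hidden states on the sample, so that $H_0=AX$. For $1\le t\le L+1$, let $\rho_t$ be the smallest power of two that is at least $\Lambda_{t-1}$. Then $\rho_t\le2\Lambda_{t-1}$, and $\rho_t\le2^{2b}$ by Lemma 3.2. For every neuron $j$ and every $0\le k\le K$, draw independent variables
$$N_{jk}\sim\operatorname{Poisson}(\lambda\mu_j4^{-k}).$$

We construct states $\hat H_t$ and a word together, starting from $\hat H_0=AX$. Before layer $t$, each symbol $e$ already written is attached to a neuron $j(e)$ of an earlier layer, and
$$\hat H_{t-1}=AX+\sum_eu_{j(e)}c_e^\top .$$
The decoder's current list is $\mathfrak h_{t-1}=(([u_{j(e)}],c_e))_e$. For $|w|\le1$,
$$\hat H_{t-1}^\top w=\sum_e\langle[w],[u_{j(e)}]\rangle c_e+X^\top A^\top w+\sum_e\theta_{j(e)}(w)\,c_e .$$
This vector belongs to $\mathcal P(\mathfrak h_{t-1},[w],\rho_t,r_t(w))$, where
$$\Theta_t(w)=\sum_e\theta_{j(e)}(w)^2,\qquad r_t(w)=1+\big\lfloor\Theta_t(w)V(\mathfrak h_{t-1})/\rho_t^2\big\rfloor .$$
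Let $p_{t,k}(w)$ be a nearest point in the corresponding net $\mathcal P_k$, and let $p_{t,-1}(w)=0$. For $k\ge0$,
$$\|p_{t,k}(w)-\hat H_{t-1}^\top w\|\le\rho_t2^{-k}.\tag{1}$$

For $j\in J_t$, define
$$c_{jk}=\frac{4^k}{\lambda}\big(\sigma(p_{t,k}(w_j))-\sigma(p_{t,k-1}(w_j))\big),\qquad\hat H_t=\hat H_{t-1}+\sum_{j\in J_t}\sum_{k=0}^KN_{jk}\,u_jc_{jk}^\top .$$
We write $N_{jk}$ symbols with data $[w_j]$, $[u_j]$, $\rho_t$, $r_t(w_j)$, $k$, $p_{t,k}(w_j)$, $p_{t,k-1}(w_j)$. Only the first symbol written for the layer has its bit equal to one. The decoder therefore uses the frozen history $\mathfrak h_{t-1}$ throughout the layer and appends exactly the pairs $([u_j],c_{jk})$. This preserves the form of the state and of the list.

After layer $L$ we write one last symbol in the same way, with bit one, $t=L+1$, $w=v$, $k=K$ and any $q'$. The output of the word is $p_{L+1,K}(v)$.

### B.4 The simulation error

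Define
$$\Delta_t=\frac{\|\hat H_t-H_t\|}{\Lambda_t},\qquad V_*=\sum_{t=1}^L\frac1{\Lambda_{t-1}^2}\sum_{j\in J_t}\sum_{k=0}^KN_{jk}\|c_{jk}\|^2 .$$

**Lemma B.3.** *We have $\mathbb E\Delta_L^2\le9\varepsilon^2$ and $\mathbb EV_*\le2\varepsilon^2$.*

*Proof.* Put $\beta_t=B_t/B$, and let $\mathbb E_t$ denote expectation given the counts of the layers before $t$. The sum over $k$ telescopes:
$$\mathbb E_t\hat H_t=\hat H_{t-1}+\sum_{j\in J_t}\mu_ju_j\,\sigma(p_{t,K}(w_j))^\top .$$
By (1), this is within $B_t\rho_t2^{-K}\le\Lambda_{t-1}\varepsilon\beta_t$ of $G_t(\hat H_{t-1})$, where $G_t$ acts on each column. Since $G_t$ is $s_t$-Lipschitz,
$$\|\mathbb E_t\hat H_t-H_t\|\le\Lambda_t(\Delta_{t-1}+\varepsilon\beta_t).\tag{2}$$

For $k\ge1$, inequality (1) gives $\|\sigma(p_{t,k}(w_j))-\sigma(p_{t,k-1}(w_j))\|\le6\Lambda_{t-1}2^{-k}$. For $k=0$, it gives
$$\|\sigma(p_{t,0}(w_j))\|\le\|\hat H_{t-1}\|+\rho_t\le\Lambda_{t-1}(3+\Delta_{t-1}).$$
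The counts are independent and their variances equal their means. Hence
$$\begin{aligned}\mathbb E_t\|\hat H_t-\mathbb E_t\hat H_t\|^2&=\mathbb E_t\sum_{j\in J_t}\sum_kN_{jk}\|c_{jk}\|^2\\&\le\frac{B_t\Lambda_{t-1}^2}{\lambda}\big(36K+(3+\Delta_{t-1})^2\big)\le\Lambda_{t-1}^2\,\varepsilon^2\beta_t\,(1+\Delta_{t-1}^2).\end{aligned}\tag{3}$$

Let $\delta_t=(\mathbb E\Delta_t^2)^{1/2}$. The bias–variance decomposition, with (2), (3) and Minkowski's inequality, yields
$$\delta_t^2\le(\delta_{t-1}+\varepsilon\beta_t)^2+\varepsilon^2\beta_t(1+\delta_{t-1}^2).$$
Let $a_t=\beta_1+\dots+\beta_t\le1$. We claim that $\delta_t\le\varepsilon(a_t+\sqrt{2a_t})$, which implies $\delta_t\le3\varepsilon\le1$. The claim holds for $t=0$. If it holds for $t-1$, then
$$\delta_t^2\le\varepsilon^2\big[(a_t+\sqrt{2a_{t-1}})^2+2\beta_t\big]\le\varepsilon^2(a_t+\sqrt{2a_t})^2 .$$
This proves the first assertion. For the second, divide (3) by $\Lambda_{t-1}^2$, take expectations and sum over $t$. ∎

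### B.5 Proof of Proposition 4.2

Let $Z_1=\sum4^k$ and $Z_2=\sum4^k\Theta_t(w)$. Both sums run over the symbols of the random word, each with its own $t$, $w$ and $k$. Since $4^K\le16B^2/\varepsilon^2\le\lambda B$,
$$\mathbb EZ_1\le(K+1)\lambda B+4^K\le(K+2)\lambda B .$$
By Lemma B.1, for every fixed $|w|\le1$,
$$\mathbb E\,\Theta_t(w)\le\sum_{j,k}\lambda\mu_j4^{-k}\theta_j(w)^2\le12\lambda .$$
The variable $\Theta_t(w)$ depends only on the counts of the layers before $t$, so it is independent of those of layer $t$. Therefore $\mathbb EZ_2\le12(K+2)\lambda^2B$.

By Markov's inequality and a union bound, there is an outcome on which each of $\Delta_L^2$, $V_*$, $Z_1$ and $Z_2$ is at most five times the bound on its mean. Fix such an outcome. By (1), the output of the word satisfies
$$\|p_{L+1,K}(v)-H_L^\top v\|\le2\Lambda2^{-K}+\Lambda\Delta_L\le(1+\sqrt{45})\,\varepsilon\Lambda\le\eta\Lambda .$$

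Since $\Lambda_t$ is nondecreasing, $V(\mathfrak h_{t-1})\le\rho_t^2V_*$, and so $r_t(w)\le1+V_*\Theta_t(w)$. Using $\log(2b)\le CK$, the price of the word is at most
$$C_1\big[(b\log(2b)+1)Z_1+V_*Z_2\big]\le C\big(K^2\lambda B^2+K\varepsilon^2\lambda^2B\big)\le C\,\frac{K^3B^3}{\varepsilon^2}.$$
Every element of $S$ is thus within $\eta\Lambda$ of the output of a word of at most this price. Lemma B.2 gives the covering bound.

If $B^3>n$, the Rademacher bound follows from $|f|\le\Lambda$. Otherwise, apply Dudley's integral with $R=\Lambda$ and $\alpha=\Lambda/\sqrt n$. On the range of integration $\log(2B/\eta)\le\log(2n)$, so
$$\operatorname{Rad}_n(B,\Lambda)\le\frac{C\Lambda}{\sqrt n}\Big(1+B^{3/2}\log^{3/2}(2n)\int_{n^{-1/2}}^1\frac{d\eta}{\eta}\Big).$$
This is the stated bound. ∎

### B.6 Proof of Theorem 4.1

Combine Proposition 4.2 with the symmetrization and contraction bound of Appendix A. ∎

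## C Proof of the Lower Bounds

Let $q\ge4$ be a power of two and $r\ge1$ an integer. Set
$$\Omega=\mathbb F_q^r,\qquad M=q^r,\qquad p=2\log_2M .$$

### C.1 The code

**Lemma C.1.** *There is a set $I\subset\Omega$ with $|I|\ge M/(2r)^r$ such that every $\xi\in\{\pm1\}^I$ has an extension $\psi_\xi\in\{\pm1\}^\Omega$ satisfying $\psi_{-\xi}=-\psi_\xi$ and*
$$\xi_i=\prod_{\lambda\in\mathbb F_q\setminus\{0\}}\psi_\xi(i+\lambda a)\qquad\text{for all }i\in I,\ a\in\Omega .\tag{4}$$

*Proof.* Take $I_0\subset\mathbb F_q$ of size $m=\lceil(q-1)/r\rceil\ge q/(2r)$, and let $I=I_0^r$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. By interpolation there is a polynomial $P$, of degree less than $m$ in each variable, with $\chi(P(i))=\xi_i$ on $I$. Its total degree is at most $r(m-1)\le q-2$.

Since $\sum_{\lambda\in\mathbb F_q}\lambda^k=0$ for $0\le k\le q-2$, we have $\sum_\lambda P(i+\lambda a)=0$. Applying $\chi$ gives (4) for $\psi_\xi=\chi\circ P$. We make this choice for one member of each pair $\pm\xi$. For the other member, we add to $P$ a constant on which $\chi$ equals $-1$. ∎

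### C.2 Multiplying by a sign

**Lemma C.2.** *Let $f_1,\dots,f_k\in\mathbb R^D$ be orthonormal and let $0<\eta\le1$. Let $g_a,g_a'$ be linear forms such that $\sum_ag_a(h)^2$ and $\sum_ag_a'(h)^2$ are both at most $\eta^2|h|^2$ for all $h$. The layer*
$$G(h)=h+\sum_{a=1}^kf_a\Big[2\sigma\big(-\langle f_a,h\rangle-g_a(h)\big)-\sigma\big(g_a'(h)-g_a(h)\big)\Big]$$
*has mass at most $6k$ and is $(1+4\eta)$-Lipschitz. If $g_a(h)=\varsigma g_a'(h)$ with $\varsigma\in\{\pm1\}$ and $|\langle f_a,h\rangle|\le g_a'(h)$, then $\langle f_a,G(h)\rangle=\varsigma\langle f_a,h\rangle$.*

*Proof.* The two neurons of index $a$ have masses at most $2(1+\eta)$ and $2\eta$. If the values of all the forms $g_a,g_a'$ are frozen, the map acts separately on each coordinate $\langle f_a,h\rangle$ with slopes $\pm1$, and as the identity on the orthogonal complement. It is then 1-Lipschitz. Changing the frozen values from those at $h$ to those at $\tilde h$ moves the output by at most $(2\eta+2\eta)|h-\tilde h|$.

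For the last assertion, put $z=\langle f_a,h\rangle$. If $\varsigma=1$, the bracket vanishes. If $\varsigma=-1$, it equals $2(g_a'(h)-z)-2g_a'(h)=-2z$. ∎

### C.3 The network

Set
$$\kappa=\frac1{\sqrt{2p}},\qquad\Gamma=\frac{4p^2}{\kappa},\qquad\alpha=\frac1{40p\Gamma},\qquad\zeta=\frac{\alpha}{40q}.$$
Fix a basis $\epsilon_1,\dots,\epsilon_{p/2}$ of $\Omega$ over $\mathbb F_2$, and write $i_b\in\{0,1\}$ for the coordinates of $i\in\Omega$. For $c\in\{0,1\}^p$ and $i\in I$, define the input
$$x^{c,i}=\kappa\,(1,\ c_1,\dots,c_p,\ i_1,\dots,i_{p/2}).$$
These are $N_0=M^2|I|$ points of the unit ball. We name the input coordinates $x_0,x_1,\dots,x_p,x'_1,\dots,x'_{p/2}$.

**Proposition C.3.** *For at least half of the labelings $\xi=(\xi_{c,i})\in\{\pm1\}^{N_0}$, there is a network of mass at most $6pqM$, all of whose layers are 1-Lipschitz, such that $f(x^{c,i})=\zeta\xi_{c,i}/2$ for all $c$ and $i$.*

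*Proof.* The state is $h=(x,y,z)$ with $y,z\in\mathbb R^\Omega$, so that $D=1+3p/2+2M$. The embedding is $x\mapsto(x,0,0)$. Draw $\xi$ uniformly and set
$$Y_c=\frac{\alpha}{\sqrt M}\,\psi_{\xi_{c,\cdot}}\in\mathbb R^\Omega .$$
By Lemma C.1 these vectors are independent and centered, and $|Y_c|=\alpha$.

**Step 1: writing the codeword.** For $S\subset\{1,\dots,p\}$, put $x_S=\sum_{b\in S}x_b$ and $\chi_S(c)=(-1)^{\sum_{b\in S}c_b}$. Define
$$\pi_S(x)=\frac1\kappa\Big[\sigma(x_0)-2\sigma(x_S)+4\sum_{j=1}^{p-1}(-1)^{j-1}\sigma(x_S-jx_0)\Big].$$
When $x_0=\kappa$, this function of $k=x_S/\kappa$ interpolates $(-1)^k$ at $k=0,\dots,p$. Hence $\pi_S(x^{c,i})=\chi_S(c)$. Each inner weight vector has norm at most $p$, and the absolute values of the coefficients sum to at most $4p/\kappa$. So $\pi_S$ has mass at most $\Gamma$ and is $\Gamma$-Lipschitz.

Let $\hat Y_S=2^{-p}\sum_c\chi_S(c)Y_c$ and $\Phi=\sum_S\hat Y_S\pi_S$. Fourier inversion gives $\Phi(x^{c,i})=Y_c$. The first layer is
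$$(x,y,z)\mapsto\Big(x,\ y+\Phi(x),\ z+\frac{\zeta\,\sigma(x_0)}{\kappa\sqrt M}\mathbf 1\Big).$$
By Parseval's identity, $\sum_S|\hat Y_S|\le2^{p/2}\alpha=M\alpha$. The mass of this layer is thus at most $M\alpha\Gamma+\zeta/\kappa\le M$.

We next bound its Lipschitz constant. The map $\Phi$ is continuous, and it is linear on each cell of a fixed arrangement of at most $(p+1)2^p$ hyperplanes in $\mathbb R^{p+1}$. There are at most $((p+1)2^p+1)^{p+1}\le e^{3p^2}$ cells. On a given cell, the Jacobian is
$$J=\sum_cY_c\,\nu_c^\top,\qquad\nu_c=2^{-p}\sum_S\chi_S(c)\nabla\pi_S .$$
The vectors $\nu_c$ are deterministic, and $\sum_c|\nu_c|^2=2^{-p}\sum_S|\nabla\pi_S|^2\le\Gamma^2$. Therefore $\mathbb E\|J\|_F\le\alpha\Gamma$. Changing $Y_c$ changes $\|J\|_F$ by at most $2\alpha|\nu_c|$, so McDiarmid's inequality gives
$$\mathbb P\big(\|J\|_F>(1+3p)\alpha\Gamma\big)\le e^{-9p^2/2}.$$
By a union bound over the cells, $\operatorname{Lip}(\Phi)\le4p\alpha\Gamma=1/10$ with probability at least $1/2$. We keep only these labelings. For them, the first layer is $(1+1/10+\zeta/\kappa)$-Lipschitz.

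**Step 2: translating it by $i$.** For each $b=1,\dots,p/2$ we add one layer from Lemma C.2. Its vectors are the $M/2$ normalized differences $(e_a-e_{a+\epsilon_b})/\sqrt2$ in the $y$ register, one for each pair $\{a,a+\epsilon_b\}$. Its forms are
$$g_a(h)=\frac{2\alpha}{\kappa\sqrt M}(x_0-2x'_b),\qquad g'_a(h)=\frac{2\alpha}{\kappa\sqrt M}\,x_0 ,$$
and we may take $\eta=4\alpha/\kappa$.

On the input $x^{c,i}$, all entries of $y$ are $\pm\alpha/\sqrt M$. Moreover $g'_a=2\alpha/\sqrt M$ and $g_a=(1-2i_b)g'_a$. The layer therefore exchanges $y_a$ and $y_{a+\epsilon_b}$ if $i_b=1$, and leaves the state unchanged otherwise. After these layers,
$$y_a=\frac{\alpha}{\sqrt M}\,\psi_{\xi_{c,\cdot}}(i+a)\qquad\text{for all }a\in\Omega .$$

**Step 3: decoding along all lines.** For each $\lambda\in\mathbb F_q\setminus\{0\}$ we add one layer from Lemma C.2. Its vectors are the $M$ basis vectors of the $z$ register, and its forms are
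$$g_a(h)=\frac\zeta\alpha\,y_{\lambda a},\qquad g'_a(h)=\frac{\zeta}{\kappa\sqrt M}\,x_0 .$$
Since $a\mapsto\lambda a$ is a bijection and $\alpha\le\kappa$, we may take $\eta=\zeta/\alpha$.

On the input $x^{c,i}$ we have $|z_a|=\zeta/\sqrt M=g'_a$, so the layer multiplies $z_a$ by $\psi_{\xi_{c,\cdot}}(i+\lambda a)$. By (4), at the end every $z_a$ equals $\zeta\xi_{c,i}/\sqrt M$. The unit vector $v_0=(0,0,\mathbf 1/\sqrt M)$ reads out $\zeta\xi_{c,i}$.

**Step 4: making every layer 1-Lipschitz.** Let $\bar s_t\ge1$ be the Lipschitz bounds obtained above. They satisfy
$$\sum_t\log\bar s_t\le\frac1{10}+\frac\zeta\kappa+\frac{8p\alpha}{\kappa}+\frac{4q\zeta}{\alpha}\le\log2 .$$
Replace each $G_t$ by $G_t/\bar s_t$. This is again a residual layer, because $h=\sigma(h)-\sigma(-h)$. The additional mass is at most $2D(1-1/\bar s_t)\le2D\log\bar s_t$.

By positive homogeneity, the output is divided by $\prod_t\bar s_t\le2$. Taking $v$ to be a suitable multiple of $v_0$, of norm at most one, makes it exactly $\zeta\xi_{c,i}/2$. The total mass is at most
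$$M+\tfrac32pM+6(q-1)M+2D\le3pM+6qM\le6pqM .\qquad∎$$

### C.4 Proof of Theorem 5.1

Let $r=\lceil\sqrt{\log B/\log\log B}\,\rceil$, and let $q$ be the largest power of two such that
$$q^{r+1}\le\frac{B}{24\log_2B}.$$
For $B\ge B_0$ we have $q\ge4$. Since $p\le2\log_2B$, the mass $6pqM$ is at most $B/2$, and the inputs fit in $\mathbb R^d$.

We have $q\le B^{1/r}\le\tau$ and $(2r)^r\le\tau^C$. By maximality of $q$, we also have $q^{r+1}\ge2^{-r-1}B/(24\log_2B)$. It follows that
$$M\ge B\tau^{-C},\qquad N_0\ge\frac{M^3}{(2r)^r}\ge B^3\tau^{-C},\qquad\zeta\ge\tau^{-C}.$$

The integer $N_0$ is even, and $\sum_{i<N_0/2}\binom{N_0}{i}<2^{N_0-1}$. By Proposition C.3 and Sauer's lemma, there are $N=N_0/2$ inputs on which every sign pattern is realized with amplitude $\zeta/2$.

Finally, append $k$ copies of the layer $h\mapsto h+(\Lambda^{1/k}-1)\langle v_0,h\rangle v_0$. Together they multiply the output by $\Lambda$ and have Lipschitz product $\Lambda$. Their mass is $2k(\Lambda^{1/k}-1)$, which tends to $2\log\Lambda\le2B/5$ and is thus at most $B/2$ for large $k$. The theorem follows with $\gamma=\Lambda\zeta/2$. ∎

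### C.5 Proof of Theorem 5.2

**Upper bounds.** Approximate empirical risk minimization and the symmetrization bound give $\mathcal E_n\le2\operatorname{Rad}_n$. We then apply Proposition 4.2 and the trivial bound $\operatorname{Rad}_n\le\Lambda$.

**Rademacher complexity.** Let $x_1,\dots,x_N$ and $\gamma$ be given by Theorem 5.1. If $n\le N$, any $n$ of these points give $\operatorname{Rad}_n\ge\gamma$. If $n>N$, repeat each point $k=\lfloor n/N\rfloor$ times and place the remaining inputs at the origin, where every network vanishes. A sum of $k$ uniform signs has expected absolute value at least $\sqrt{k/2}$, by Khintchine's inequality. Hence
$$\operatorname{Rad}_n\ge\frac{\gamma N}{n}\sqrt{\frac k2}\ge\frac\gamma2\sqrt{\frac Nn}.$$

**Minimax risk.** We use Assouad's method. Let $a=\frac14\min\{1,\sqrt{N/n}\}$. For $\xi\in\{\pm1\}^N$, let $x$ be uniform on the $N$ points. Given $x=x_i$, let $y$ equal $\gamma\xi_i$ with probability $(1+a)/2$ and $-\gamma\xi_i$ otherwise.

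Clipping a predictor to $[-\gamma,\gamma]$ does not increase its risk, and a clipped predictor has conditional risk $\gamma-a\xi_i\hat f(x_i)$ at $x_i$. The class contains a function with values $\gamma\xi_i$, so the excess risk is at least
$$\frac aN\sum_{i=1}^N\big(\gamma-\xi_i\hat f(x_i)\big).$$

The laws of the sample for two vectors $\xi$ that differ in one coordinate have Kullback–Leibler divergence
$$\frac nN\,a\log\frac{1+a}{1-a}\le\frac{3a^2n}{N}\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\xi$ we therefore have $\mathbb E[\xi_i\hat f(x_i)]\le\gamma/2$ for each $i$, and so $\mathcal E_n\ge a\gamma/2$. The bounds on $N$ and $\gamma$ in Theorem 5.1 complete the proof. ∎
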